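\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{Black-Box Limits of Imputation for Time-to-Event Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation--maximization (EM) algorithm and its generative versions, such as censored flow matching, learn from censored data by repeatedly completing the data and calling a complete-data solver. We show that, in the worst case, no method of this kind is an efficient black-box reduction. We consider a list of $N$ conditional generators that contains the truth, event times on a finite grid, and unknown conditionally independent censoring under which every subject has full follow-up with probability at least $\delta$. Take any smooth proper loss with positive curvature, any $\delta<1/2$, and a grid whose size exceeds a constant depending on $\delta$. Then every algorithm that fits imputed, relabeled or nonnegatively reweighted data needs $N^{\Omega(1)}$ solver calls to reach a fixed small error, although $O(\log N)$ observations are statistically sufficient. For maximum likelihood and for flow matching with a Gaussian base, this holds for every $\delta<1$. For maximum likelihood on lists close to a reference law, $1/2$ is the exact threshold: above it, EM converges geometrically. Finally, we show that the obstacle can be removed by changing the regression responses. With a uniform base and a fixed grid, $O(\log n)$ least-squares fits of the vector field to amplified residuals give total variation error of order $\sqrt{\log N/n}$, up to logarithmic factors in $n$, for every $\delta>0$ and with no censoring model.
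\end{abstract}

\noindent{\it Keywords:} Expectation--maximization algorithm, flow matching, oracle complexity, proper loss, survival analysis

\section{Introduction}

Most generative models are trained on fully observed outcomes, whereas survival data record only a lower bound on the event time of a censored subject. The usual way to bridge the two is to manufacture complete data. One may impute the missing times, as in self-consistency \citep{efron} and the EM algorithm \citep{dlr}, or reweight the observed events \citep{rr92}. The attraction is modularity, since a solver built for complete data can be reused without being opened.

Censored flow matching \citep[CFM;][]{tan} brings this idea to flow-based generators. It imputes each censored time by pulling the censoring bound back through a monotone flow, and then refits the vector field by least squares. \citet{tan} identify the population iteration with EM and prove its convergence under regularity and uniqueness conditions. Their M-step ranges over all vector fields. In practice it ranges over a restricted, nonconvex class, because this restriction is what makes learning with covariates possible.

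This raises a basic question about the whole approach. Suppose that the class contains the truth and that its complete-data problem can be solved exactly. \emph{Can the censored-data problem then be solved with a moderate number of complete-data fits?} A single run of EM may stop at a bad point. One could still hope that restarts, better imputations, adaptive weights or a better loss would repair it, especially when every subject has a fixed chance of being fully observed.

In this article, we show that none of these devices is enough. We model the class as a list of $N$ generators, so that $\log N$ plays the role of the number of parameters. Event times lie on a finite grid. Censoring is independent of the event time given the covariates, and is otherwise arbitrary subject to a full follow-up probability of at least $\delta$. Our results are as follows.

\begin{itemize}
\item[(i)] If $\delta<1/2$ and the grid is not too short, then for every smooth proper loss with positive curvature, some instances require $N^{c}$ complete-data fits for a constant $c>0$ (Theorem~\ref{th:main}). The algorithm may submit any times with any nonnegative weights, compute without limit, and use $\exp(N^c)$ observations. On the same instances, one fit on $O(\log N)$ observations would suffice if the censoring law were known.
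\item[(ii)] For maximum likelihood and Gaussian-base flow matching, the conclusion holds for every $\delta<1$ on three time points (Theorem~\ref{th:light}). In particular, it holds when no subject has more than a one percent chance of being censored.
\item[(iii)] The hard lists in (i) can be placed arbitrarily close to a reference law. On such lists, likelihood EM converges geometrically once $\delta>1/2$ (Theorem~\ref{th:em}). For these lists and this loss, the threshold is therefore exact.
\item[(iv)] With a uniform base, a least-squares solver for the vector field does yield an efficient reduction for every $\delta>0$, provided that it receives amplified residuals in place of imputed velocities (Theorem~\ref{th:rfm}).
\end{itemize}

Thus censoring that is ignorable for likelihood inference need not be ignorable for computation by refitting. The least-squares formulation behind CFM offers a way around this difficulty, but imputation does not exploit it.

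\subsection{Related Literature}

\paragraph*{Generation from Incomplete Data.}
Iterated imputation has been combined with diffusion models by \citet{rozet} and \citet{diffputer}. \citet{khan} show that completion from the true posterior preserves the flow-matching objective, and bound the error caused by a given imperfect completion model. \citet{jonkers} construct proper scores for censored outcomes using the conditional law of the censoring time. We study what can be done when neither a good completion model nor the censoring law is supplied.

\paragraph*{Convergence and Failure of EM.}
The local rate of EM is governed by the fraction of missing information \citep{dlr}. \citet{bwy} give finite-sample guarantees from a suitable starting point, and \citet{jin} show that randomly initialized EM can fail with high probability for Gaussian mixtures. These results concern particular iterations. \citet{verchand} give evidence of computational barriers in Gaussian estimation when some data are missing not at random. To our knowledge, no earlier lower bound covers all algorithms built on a complete-data solver under ignorable censoring with positivity.

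\paragraph*{Techniques.}
Counting calls to an optimizer follows \citet{hk} in online learning; see also the separation of reinforcement learning from regression by \citet{gmr}. Assigning independent parameters to the points of a very large covariate space is the device of \citet{rr97}. Our decoy family is a random version of an almost $k$-wise independent family \citep{nn}. The factor two in Theorem~\ref{th:em} is the familiar cost of projecting onto a nonconvex set \citep{ors}. Algorithm~\ref{alg} is a form of gradient boosting \citep{friedman}, which \citet{lee} have developed for hazards. The new ingredients are a trace inequality that rules out all imputation rules at once, and the use of the flow-matching field as a descent direction for the hazard.

\subsection{Organization}

Section~\ref{sec:model} defines the model and the algorithms under study. Section~\ref{sec:lower} states the lower bounds and the threshold. Section~\ref{sec:rfm} gives the efficient reduction, and Section~\ref{sec:dis} discusses the scope of the results. All proofs are in the Supplementary Materials at the end of the article.

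\section{Time-to-Event Generation by Refitting}\label{sec:model}

We write $\II(\cdot)$ for an indicator, $f\cdot g$ for the Euclidean inner product, and $\TV$ for total variation distance. Let $[J]=\{1,\ldots,J\}$ with $J\ge2$, and let $\mathcal S_J$ be the set of strictly positive probability vectors on $[J]$. The point mass at $t$ is $e_t$. A \emph{generator} is a map $\bx\mapsto p(\cdot\mid\bx)\in\mathcal S_J$ on a covariate space $\mathcal X$.

The event time $T$ and the censoring time $C$ take values in $[J]$, and $T$ has generator $p^\star$ given $\bX$. We observe $n$ independent copies of $(Y,\Delta,\bX)$, where $Y=\min(T,C)$ and $\Delta=\II(T\le C)$. The error of an estimated conditional law is
\[
\Err(\widehat p)=\E_{\bX}\TV\{\widehat p(\cdot\mid\bX),p^\star(\cdot\mid\bX)\}.
\]

\begin{Assumption}[Censoring]\label{as:cens}
The times $T$ and $C$ are independent given $\bX$, and $\PP(C=J\mid\bX)\ge\delta>0$ almost surely.
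\end{Assumption}

\subsection{Complete-Data Losses}

A loss assigns a value $\ell(p,t)\in[0,\infty)$ to a law $p\in\mathcal S_J$ and a time $t\in[J]$. We write $\ell(p)\in\mathbb R^J$ for the vector of these values.

\begin{Assumption}[Regular Proper Loss]\label{as:loss}
The map $\ell$ is twice continuously differentiable on $\mathcal S_J$. For every $q\in\mathcal S_J$, the function $p\mapsto q\cdot\ell(p)$ is minimized at $q$, and its Hessian along the simplex is positive definite there.
\end{Assumption}

The logarithmic loss $-\log p(t)$ and the Brier loss are examples. For flow matching \citep{lipman,liu}, let $Z$ be a base variable independent of $T\sim p$, put $T_u=(1-u)Z+uT$, and define
\begin{equation}\label{eq:fm}
\begin{aligned}
v_p(u,z)&=\E(T-Z\mid T_u=z),\\
\ell_{\mathrm{FM}}(p,t)&=\int_0^1\E\big[\{v_p(u,(1-u)Z+ut)-(t-Z)\}^2\big]\,\mathrm du .
\end{aligned}
\end{equation}
The conditional mean is computed by Bayes' formula and is set to zero where $T_u$ has zero density. Minimizing $\ell_{\mathrm{FM}}$ over a list of generators is flow matching over the list of their vector fields.

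\begin{Proposition}[Regularity of Flow Matching]\label{pr:fm}
Suppose that $Z$ has finite variance and a density that is continuous and positive on an open interval, possibly unbounded, and zero elsewhere. Then $\ell_{\mathrm{FM}}$ satisfies Assumption~\ref{as:loss}.
\end{Proposition}

This covers Gaussian and exponential bases, as well as the compactly supported and log-exponential bases used by \citet{tan}.

\subsection{Refitting Algorithms}

An \emph{instance} consists of a data distribution satisfying Assumption~\ref{as:cens} and a list of $N$ generators that contains $p^\star$. Repetitions in the list are allowed. A \emph{refitting algorithm} for the loss $\ell$ receives the sample, $N$, $\delta$ and the law of $\bX$. It reaches the list through two kinds of calls.

\begin{itemize}
\item \textbf{Fit.} The algorithm submits finitely many triples $(w_i,\bx_i,t_i)\in[0,\infty)\times\mathcal X\times[J]$. It receives the first listed generator that minimizes $\sum_iw_i\,\ell\{p(\cdot\mid\bx_i),t_i\}$.
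\item \textbf{Lookup.} The algorithm submits an index and receives the generator at that position.
\end{itemize}

Each answer is the entire function on $\mathcal X$. Calls may be adaptive and randomized, other computation is free, and the output need not belong to the list.

The submitted times and weights may depend on the data in any way. The definition therefore includes EM, multiple imputation, and CFM with exact M-steps over the list. It also includes restarts, ensembles, weighting by estimated censoring probabilities, and attempts to learn those probabilities by submitting censoring times as outcomes.

The next result provides two benchmarks. We say that a list \emph{takes values in} $\mathcal A$ if $p(\cdot\mid\bx)\in\mathcal A$ for every listed $p$ and every $\bx$.

\begin{Proposition}[Benchmarks]\label{pr:bench}
Suppose that Assumptions~\ref{as:cens} and~\ref{as:loss} hold, and that the list contains $p^\star$ and takes values in a finite set $\mathcal A\subset\mathcal S_J$. For $\beta\in(0,1)$, an error of at most $C_0\sqrt{\log(2N/\beta)/n}$ is attained with probability at least $1-\beta$
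\begin{itemize}
\item[(a)] by one fit, if the conditional law of $C$ is known;
\item[(b)] by $N$ lookups, if it is unknown.
\end{itemize}
Here $C_0$ depends only on $(\ell,\mathcal A,\delta)$.
\end{Proposition}

\section{Lower Bounds for Refitting Algorithms}\label{sec:lower}

\subsection{A Barrier for Every Regular Loss}

Call a list \emph{$\eta$-narrow around} $p_0\in\mathcal S_J$ if $|p(t\mid\bx)/p_0(t)-1|\le\eta$ for every listed $p$ and all $t,\bx$.

\begin{Theorem}[Exponential Cost of Refitting]\label{th:main}
Let $\ell$ satisfy Assumption~\ref{as:loss}, and suppose that
\[
0<\delta<\frac12,\qquad J>2+\max\Big\{1,\frac{\delta}{1-2\delta}\Big\}.
\]
There are constants $c,\varepsilon,N_0>0$ and a finite set $\mathcal A\subset\mathcal S_J$ with the following property. Let $N\ge N_0$ and $n\le\exp(N^c)$. For every refitting algorithm that makes at most $N^c$ calls, there is an instance, with a list of length $N$ taking values in $\mathcal A$, on which
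\[
\PP\{\Err(\widehat p)\ge\varepsilon\}\ge1-N^{-c}.
\]
Moreover, for any $p_0\in\mathcal S_J$ and $\eta>0$, the list can be taken $\eta$-narrow around $p_0$. The constants and $\mathcal A$ depend only on $(\ell,\delta,J,p_0,\eta)$.
\end{Theorem}

By Proposition~\ref{pr:bench}, these instances can be solved to error below $\varepsilon$ from $O(\log N)$ observations. The required number of fits is thus exponential in the statistically sufficient sample size. Four time points are enough when $\delta<2/5$.

The proof constructs a random truth that looks worse than a fixed law $p_0$ under every possible imputation. Let $\Pi$ be a finitely supported prior on pairs $(p,\gamma)$, where $p\in\mathcal S_J$ and $\gamma$ is a censoring law with $\gamma(J)\ge\delta$. Draw $(p,\gamma)\sim\Pi$ and then one observation $O=(Y,\Delta)$. We say that $\Pi$ is \emph{masked by} $p_0$ if
\begin{equation}\label{eq:mask}
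\E\{\ell(p,t)\mid O=o\}>\ell(p_0,t)
\quad\text{for every $t\in[J]$ and every $o$ of positive probability.}
\end{equation}
Without censoring this is impossible, because the true law has the smaller expected loss at the observed time. A separation argument and a trace inequality show that it becomes possible when $\delta<1/2$. We then draw $(p,\gamma)$ independently at each covariate value, and add decoy generators that win whenever a fit concentrates its weight on a few subjects. See Parts~\ref{S:mask} and~\ref{S:amp} of the Supplementary Materials.

\subsection{Arbitrarily Light Censoring}

For the two losses of main interest, the restriction $\delta<1/2$ can be dropped if the list is not required to be narrow.

\begin{Theorem}[Likelihood and Gaussian Flow Matching]\label{th:light}
Let $\ell$ satisfy Assumption~\ref{as:loss}, and suppose that $\ell(p,t)\to\infty$ as $p\to e_s$ whenever $s\ne t$. Then the conclusion of Theorem~\ref{th:main}, apart from narrowness, holds for every $\delta\in(0,1)$ and $J\ge3$. This applies to the logarithmic loss and to $\ell_{\mathrm{FM}}$ with a Gaussian base.
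\end{Theorem}

The mechanism here is simpler. Subjects with nearly deterministic event times make any imputed time very costly for the true generator. This leaves only the observed events, whose distribution is biased by censoring in an unknown way.

\begin{Remark}[Continuous Event Times]\label{rem:cont}
For the logarithmic loss and Gaussian-base flow matching, the lower bounds also hold when event times have smooth densities supported on $J$ short intervals and the algorithm may submit arbitrary real times. The proof is in Part~\ref{S:cont}.
\end{Remark}

\subsection{Sharpness of the Threshold}

Likelihood EM completes a censored observation with the weights $p^{(k)}(t\mid\bX,T>Y)$, keeps each observed event with weight one, and obtains $p^{(k+1)}$ from one fit under the logarithmic loss.

\begin{Theorem}[Convergence above One Half]\label{th:em}
For each $\delta>1/2$ there are $\eta>0$, $\varrho\in(0,1)$ and $C_1<\infty$, depending only on $\delta$, such that the following holds. Consider any instance whose list is $\eta$-narrow around some $p_0$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, likelihood EM started from any listed generator satisfies
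\[
\Err(p^{(k)})\le\varrho^{\,k}+C_1\sqrt{\log(2N/\beta)/n}\qquad\text{for all }k\ge0.
\]
\end{Theorem}

On sufficiently narrow lists, the number of likelihood fits needed for a fixed small error is therefore bounded independently of $N$ when $\delta>1/2$, and is at least $N^c$ when $\delta<1/2$.

\section{Residual Flow Matching}\label{sec:rfm}

A fit under $\ell_{\mathrm{FM}}$ is a least-squares problem whose responses are the velocities $t-Z$ of completed data. Least squares remains meaningful for other responses. In a \emph{regression call}, the algorithm submits finitely many inputs $(u_i,z_i,\bx_i)$, real responses and nonnegative weights. It receives a listed vector field with the smallest weighted squared error.

Take $Z\sim\mathrm{Unif}(0,J)$. For $j=0,\ldots,J-1$, put $z_j=(J+j+1/2)/2$ and
\[
m_j^v(\bx)=\tfrac12\{v(\tfrac12,z_j,\bx)+J-j+\tfrac12\}.
\]
Given $T_{1/2}=z_j$, the posterior of $T$ is its law conditional on $T>j$, and $T-Z=2T-2z_j$. For the true field $v^\star(\cdot,\cdot,\bx)=v_{p^\star(\cdot\mid\bx)}$, it follows that $m_j^\star:=m_j^{v^\star}$ is the mean residual life $\E(T-j\mid T>j,\bX=\bx)$.

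Write $s_j=\PP(T>j\mid T\ge j,\bX=\bx)$. Since $m^\star_{j-1}=1+s_jm_j^\star$, any current estimate $\widehat s_j$ satisfies
\begin{equation}\label{eq:key}
m^\star_{j-1}-1-\widehat s_jm^\star_j=m^\star_j(s_j-\widehat s_j),\qquad 1\le m_j^\star\le J .
\end{equation}
The left side is affine in the vector field, so a regression call can search for it. The right side has the sign of the current error at every time and covariate value, so unknown censoring weights cannot cancel it. Algorithm~\ref{alg} uses this as a descent direction. For one observation, let $R_j=\II(Y\ge j)$ and $B_j=1-\II(Y=j,\Delta=1)$.

\begin{algorithm}[htbp]
\caption{Residual Flow Matching}\label{alg}
\begin{algorithmic}[1]
\Require Censored sample of size $n$; follow-up bound $\delta$; regression solver.
\Ensure Conditional event-time law $\widehat p$.
\State Set $\lambda=\delta/(12J^4)$ and $K=\lceil2\lambda^{-1}\log n\rceil$. Form $K$ disjoint batches of size $\lfloor n/K\rfloor$.
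\State Initialize the functions $\widehat s_j\equiv1/2$ for $j=1,\ldots,J-1$.
\For{$k=1,\ldots,K$}
\State Define $\widehat m_{J-1}=1$, $\widehat m_{j-1}=1+\widehat s_j\widehat m_j$, and $D^v_j=m^v_j-\widehat m_j$.
\State By one regression call, find $\widehat v$ minimizing the sum over batch $k$ of
\[
\sum_{j=1}^{J-1}R_j\Big[\Big(D^v_{j-1}-\frac{B_j-\widehat s_j}{2\lambda}\Big)^2+\Big(\widehat s_jD^v_j+\frac{B_j-\widehat s_j}{2\lambda}\Big)^2\Big].
\]
\State Replace each $\widehat s_j$ by $\widehat s_j+\frac\lambda2(D^{\widehat v}_{j-1}-\widehat s_jD^{\widehat v}_j)$, clipped to $[0,1]$.
\EndFor
\State Output $\widehat p(t\mid\bx)=\{1-\widehat s_t(\bx)\}\prod_{j<t}\widehat s_j(\bx)$, where $\widehat s_J=0$.
\end{algorithmic}
\end{algorithm}

In the objective, all functions are evaluated at the subject's covariate. Each term is the square of an affine function of a single value of $v$, so the step is a weighted least-squares problem.

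\begin{Theorem}[An Efficient Reduction]\label{th:rfm}
Suppose that Assumption~\ref{as:cens} holds and $Z\sim\mathrm{Unif}(0,J)$. Consider any list of $N$ measurable vector fields that are bounded by $J$ in absolute value and include $v^\star$. Let $\beta\in(0,1)$ and $n\ge\max(2,K)$. Algorithm~\ref{alg} makes $K=\lceil24J^4\delta^{-1}\log n\rceil$ regression calls and, with probability at least $1-\beta$,
\[
\Err(\widehat p)\le C_2\,J^5\delta^{-3/2}\sqrt{\frac{\log n\,\log(2NK/\beta)}{n}},
\]
where $C_2$ is an absolute constant.
\end{Theorem}

No convexity, narrowness or good initialization is required. In particular, the theorem applies to the hard instances of Theorem~\ref{th:main} for uniform-base flow matching. With the same list of fields, completed data require $N^c$ fits, while residual responses require $O(\log n)$. These responses have size of order $1/\lambda$, far outside the range of any imputed velocity.

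\section{Discussion}\label{sec:dis}

We have shown that an exact complete-data solver, a correctly specified class and a positive follow-up probability do not together make censored learning efficient through imputation. When $\delta<1/2$ and the grid is long enough, no regular proper loss avoids the problem. For flows with a uniform base, a change of regression responses removes it.

The lower bounds are worst-case statements about black-box access. They use an unstructured covariate space and a nonconvex list, and the constants $c$ and $\varepsilon$ may be small. They do not show that CFM fails for a given network or data set. Nor do they cover methods that use gradients inside the model, negative weights, or a solver with censoring built into its loss.

The positive result uses a uniform base and a finite grid, and its dependence on $J$ has not been optimized. It remains open whether Gaussian-base regression calls admit a reduction that is polynomial in $J$, and whether some loss makes refitting efficient on all lists for every $\delta>1/2$.

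\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Proofs of Propositions~\ref{pr:fm} and~\ref{pr:bench}}\label{S:prop}

We first record some consequences of Assumption~\ref{as:loss}. Let $F=\{f\in\mathbb R^J:\sum_tf(t)=0\}$, and let $A_pf=-\mathrm D\ell(p)[f]$ for $f\in F$. The first-order condition gives $p\cdot A_pf=0$ for all $p$. Differentiating this identity in a direction $g\in F$ gives $g\cdot A_pf=p\cdot\mathrm D^2\ell(p)[f,g]$. Hence $g\cdot A_pf$ is an inner product on $F$, and $A_p$ maps $F$ onto $p^\perp$. As $h\to0$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\ell(p+hf)-\ell(p)&=-hA_pf+O(h^2),\\
p\cdot\{\ell(p+hf)-\ell(p)\}&=\tfrac12h^2f\cdot A_pf+o(h^2).
\end{aligned}
\end{equation}
Also, $\frac{\mathrm d}{\mathrm dh}\,q\cdot\ell(q+hf)=h\,f\cdot A_{q+hf}f>0$ for $h>0$ and $f\ne0$. Thus $q$ is the unique minimizer of $q\cdot\ell(\cdot)$.

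\begin{proof}[Proof of Proposition~\ref{pr:fm}]
Fix $q\in\mathcal S_J$, and write $\xi=T-Z$ and $r=p/q$. Then
\[
v_p(u,z)=\frac{\E_q\{r(T)\xi\mid T_u=z\}}{\E_q\{r(T)\mid T_u=z\}}.
\]
Locally in $p$, this function and its first two derivatives in $p$ are bounded by a constant times $\E_q(|\xi|\mid T_u=z)$, which is square integrable. Dominated convergence gives the required smoothness.

By orthogonality of conditional expectations,
\[
q\cdot\{\ell_{\mathrm{FM}}(p)-\ell_{\mathrm{FM}}(q)\}=\int_0^1\E_q\{(v_p-v_q)^2(u,T_u)\}\,\mathrm du .
\]
The derivative of $v_p$ at $q$ in a direction $f\in F$ is $\operatorname{Cov}_q\{\phi(T),\xi\mid T_u=z\}$, where $\phi=f/q$. It remains to show that $f=0$ if this covariance vanishes almost everywhere. Note that $\xi=(T-z)/(1-u)$ given $T_u=z$.

Suppose first that the support of $Z$ has a finite upper endpoint; a finite lower endpoint is handled symmetrically. For all small $u>0$ and each $j$, there is an interval of values $z$ on which the posterior of $T$ has support exactly $\{j,\ldots,J\}$. If $\phi$ is constant on $\{j+1,\ldots,J\}$, the covariance there is a nonzero multiple of $\phi(j)-\phi(J)$. Backward induction shows that $\phi$ is constant, and so $f=0$.

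Otherwise the base density is positive and continuous on $\mathbb R$. Put
\[
H_g(u,z)=\sum_tg(t)\,\PP\{(1-u)Z+ut\le z\}.
\]
On $[0,1)\times\mathbb R$, direct differentiation gives $\partial_zH_q>0$ and
\[
(\partial_u+v_q\partial_z)H_q=0,\qquad
(\partial_u+v_q\partial_z)H_f=-\partial_zH_q\,\operatorname{Cov}_q\{\phi(T),\xi\mid T_u=z\}=0 .
\]
The level sets of $H_q$ are continuously differentiable curves over $u\in[0,1)$, and $H_f$ is constant along each. Since $H_f(0,\cdot)=0$, we get $H_f\equiv0$. Letting $u\to1$ gives $f=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bench}]
For (a), fit the observed events with weights $\Delta/G(Y\mid\bX)$, where $G(t\mid\bx)=\PP(C\ge t\mid\bX=\bx)\ge\delta$. The weighted loss has the same mean as the complete-data loss.

For (b), minimize the negative censored log-likelihood over the list. Given $(\bX,C)$, its expected excess over $p^\star$ is nonnegative. When $C=J$, it equals the Kullback--Leibler divergence between the full laws.

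In both cases, finiteness of $\mathcal A$ makes the loss bounded. It also makes the excess risk at least a constant times $\PP\{p(\cdot\mid\bX)\ne p^\star(\cdot\mid\bX)\}\ge\Err(p)$. Hoeffding's inequality and a union bound over the list finish the proof.
\end{proof}

\section{Existence of Masked Priors}\label{S:mask}

\begin{Lemma}\label{le:mask}
Fix $p_0\in\mathcal S_J$.
\begin{itemize}
\item[(a)] Under the conditions of Theorem~\ref{th:main}, for every neighborhood $U\subset\mathcal S_J$ of $p_0$ there is a prior masked by $p_0$ whose event-time laws lie in $U$.
\item[(b)] Under the conditions of Theorem~\ref{th:light}, there is such a prior with $U=\mathcal S_J$.
\end{itemize}
\end{Lemma}

\begin{proof}
We use only the censoring laws $e_J$ and $(1-\delta)e_j+\delta e_J$ for $1\le j\le J-2$. The possible observations are then $(t,1)$ for $t\in[J]$ and $(j,0)$ for $j\le J-2$. Let $P_{p,\gamma}(o)$ be the probability of observation $o$. Put $d_p=\ell(p)-\ell(p_0)$ and $A=A_{p_0}$.

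\emph{Step 1: Separation.} Consider the matrices with entries $P_{p,\gamma}(o)d_p(t)$, indexed by $(o,t)$, for $p\in U$ and $\gamma$ as above. If their convex hull contains a matrix with all entries positive, the corresponding finite mixture satisfies \eqref{eq:mask}. Suppose that it does not. Separating the hull from the open positive orthant gives vectors $w_o\in[0,\infty)^J$, not all zero, such that
\begin{equation}\label{eq:dual}
\sum_oP_{p,\gamma}(o)\,w_o\cdot d_p\le0\qquad\text{for all such }(p,\gamma).
\end{equation}
We will show that all $w_o$ vanish, which is a contradiction. Define linear maps on $\mathbb R^J$ by
\[
Q_Jp=\sum_{t}p(t)w_{(t,1)},\qquad
Q_jp=\sum_{t\le j}p(t)w_{(t,1)}+\sum_{t>j}p(t)\,w_{(j,0)}\quad(j\le J-2).
\]
Then \eqref{eq:dual} reads
\begin{equation}\label{eq:dual2}
Q_Jp\cdot d_p\le0,\qquad\{(1-\delta)Q_jp+\delta Q_Jp\}\cdot d_p\le0 .
\end{equation}

\emph{Step 2: First-order conditions.} Put $p=p_0+hf$ in \eqref{eq:dual2} and let $h\to0$ from both sides. By \eqref{eq:taylor}, the vectors $Q_Jp_0$ and $Q_jp_0$ are orthogonal to $AF=p_0^\perp$. Therefore
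\begin{equation}\label{eq:cal}
Q_jp_0=\omega_jp_0\quad\text{with }\omega_j\ge0,\qquad j\in\{1,\ldots,J-2,J\}.
\end{equation}
All terms in $Q_jp_0$ are nonnegative. Reading coordinate $t$ of \eqref{eq:cal} gives
\begin{equation}\label{eq:diag}
w_{(t,1)}(t)\le\omega_j\qquad\text{whenever }t\le j .
\end{equation}

\emph{Step 3: The trace inequality, for (a).} Let $L:F\to F$ be $Q_J$ followed by projection onto $F$ along $p_0$. Since $Q_Jp_0=\omega_Jp_0$, we have $\tr L=\tr Q_J-\omega_J$. By \eqref{eq:diag},
\begin{equation}\label{eq:up}
\tr L=\sum_{t=1}^Jw_{(t,1)}(t)-\omega_J\le\omega_J+\sum_{j=1}^{J-2}\min(\omega_j,\omega_J).
\end{equation}

Equip $F$ with the inner product $\langle g,f\rangle=g\cdot Af$. Because $p_0\cdot Af=0$, we have $Q_Jf\cdot Af=\langle Lf,f\rangle$. Let $F_j$ consist of the vectors in $F$ supported on $\{j+1,\ldots,J\}$. These spaces are nested and $\dim F_j=J-j-1$. Hence $F$ has an orthonormal basis $f_0,\ldots,f_{J-2}$ with $f_j\in F_j$.

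For $j\ge1$ we have $Q_jf_j=0$. Substitute $p=p_0+hf_j$ into the second inequality of \eqref{eq:dual2}. By \eqref{eq:taylor} and \eqref{eq:cal}, the terms of order $h^2$ give
\[
\tfrac12\{(1-\delta)\omega_j+\delta\omega_J\}\le\delta\langle Lf_j,f_j\rangle .
\]
The first inequality of \eqref{eq:dual2} similarly gives $\omega_J/2\le\langle Lf_0,f_0\rangle$. Put $\theta=(1-\delta)/(2\delta)>1/2$ and sum over the basis:
\[
\tr L\ge\frac{\omega_J}2+\sum_{j=1}^{J-2}\Big(\frac{\omega_J}2+\theta\omega_j\Big).
\]
Comparison with \eqref{eq:up} yields
\begin{equation}\label{eq:contra}
\sum_{j=1}^{J-2}\Big\{\frac{\omega_J}2+\theta\omega_j-\min(\omega_j,\omega_J)\Big\}\le\frac{\omega_J}2 .
\end{equation}
As a function of $\omega_j\ge0$, each summand is smallest at $0$ or at $\omega_J$. It is therefore at least $\kappa\omega_J$, where $\kappa=\min(1/2,\theta-1/2)$. The condition on $J$ says exactly that $(J-2)\kappa>1/2$. Thus $\omega_J=0$, and then \eqref{eq:contra} forces every $\omega_j=0$. By \eqref{eq:cal}, all $w_o$ vanish.

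\emph{Step 4: Proof of (b).} Fix $t$ and an observation $o\ne(t,1)$. Some time $s\ne t$ is compatible with $o$, because a censored observation leaves at least two possible times. Choose $\gamma$ with $P_{e_s,\gamma}(o)>0$ and let $p\to e_s$. All coordinates of $d_p$ are bounded below, and $d_p(t)\to\infty$. Hence \eqref{eq:dual} forces $w_o(t)=0$.

It follows that $w_{(j,0)}=0$ for all $j$, and that $w_{(t,1)}$ is supported on $\{t\}$. Then $Q_1p_0$ is supported on $\{1\}$, so \eqref{eq:cal} gives $\omega_1=0$ and $w_{(1,1)}=0$. The first coordinate of $Q_Jp_0$ is now zero. Hence $\omega_J=0$, and again all $w_o$ vanish.
\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:light}}\label{S:amp}

Take a masked prior $\Pi$ from Lemma~\ref{le:mask}. For Theorem~\ref{th:main}, use $U=\{p\in\mathcal S_J:\max_t|p(t)/p_0(t)-1|<\eta\}$. Let $\mathcal A$ consist of $p_0$ and the event-time laws in the support of $\Pi$, and let $m=|\mathcal A|$. There are constants $0<a\le B$ such that
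\begin{equation}\label{eq:margin}
\E\{d_p(t)\mid O=o\}\ge a,\qquad \max_{p\in\mathcal A}|d_p(t)|\le B
\end{equation}
for all $t$ and all possible $o$. Averaging over $o$ also gives $\E d_p(t)\ge a$.

The law $p$ is not constant under $\Pi$, since otherwise \eqref{eq:margin} would contradict $p\cdot d_p\le0$. We may therefore define
\[
\varepsilon=\tfrac12\min_q\E_\Pi\TV(q,p)>0,
\]
where the minimum is over all laws on $[J]$. Put
\[
\rho=\frac a{8B},\qquad M=\lfloor N/3\rfloor,\qquad k=\Big\lfloor\frac{\log M}{2\log(m/\rho)}\Big\rfloor,
\]
and let $\bX$ be uniform on a set $\mathcal X$ of size $\lceil\exp(M^{1/4})\rceil$.

\paragraph*{Step 1: Decoys.}
We claim that for large $N$ there are $M$ generators with values in $\mathcal A$, called decoys, with the following property. For every $H\subset\mathcal X$ of size $k$ and every map $\sigma:H\to\mathcal A$, some decoy agrees with $\sigma$ on $H$. Moreover, for each $\bx\notin H$, at most a fraction $4\rho$ of the decoys that agree with $\sigma$ differ from $p_0$ at $\bx$.

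Choose all values of all decoys independently. With probability $\rho$ a value is drawn uniformly from $\mathcal A$, and otherwise it is $p_0$. For fixed $(H,\sigma)$, the number of agreeing decoys is binomial with mean $\mu\ge M(\rho/m)^k\ge\sqrt M$. By Chernoff's bounds, it exceeds $\mu/2$ except with probability $e^{-\mu/8}$. The number of these whose value at $\bx$ came from the uniform draw is below $2\rho\mu$, except with probability $e^{-\rho\mu/3}$. There are at most $(m|\mathcal X|)^{k+1}=\exp\{O(M^{1/4}\log M)\}$ triples $(H,\sigma,\bx)$, so a union bound proves the claim. Fix such decoys.

\paragraph*{Step 2: A Random Instance.}
Draw $(p_{\bx},\gamma_{\bx})\sim\Pi$ independently over $\bx\in\mathcal X$. Use these as the conditional laws of $T$ and $C$, so that $p^\star(\cdot\mid\bx)=p_{\bx}$.

The \emph{dummy list} holds the decoys in positions $2,\ldots,M+1$ and the constant generator $p_0$ in all other positions. The true list is the same, except that an independent uniform position $I\in\{M+2,\ldots,N\}$ holds $p^\star$.

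Run the algorithm on the real sample with the dummy list, stopping it after $N^c$ calls. Its calls and output are functions of the sample and its random seed. Condition on both, and suppose that the sampled covariates are distinct. The laws $p_{\bx}$ remain independent, each following either its prior or its posterior given one observation. By \eqref{eq:margin}, $\E d_{p_{\bx}}(t)\ge a$ for all $\bx$ and $t$.

We bound the conditional probability that a given call of this run would be answered differently by the true list. For a lookup it is at most $1/M$. For a fit, a different answer requires $p^\star$ to have strictly smaller loss than every decoy.

\paragraph*{Step 3: One Fit.}
Up to a constant, the objective of a fit is
\[
\Psi(p)=\sum_{\bx}w_{\bx}\,q_{\bx}\cdot d_{p(\cdot\mid\bx)},
\]
where $w_{\bx}\ge0$ and each $q_{\bx}$ is a probability vector. If at most $k$ weights are positive, some decoy agrees with $p^\star$ at all those points, and the answer is unchanged.

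Otherwise, let $H$ hold $k$ largest weights, and rescale so that $\min_{\bx\in H}w_{\bx}=1$. For $\bx\in H$, let $\sigma(\bx)$ minimize $q_{\bx}\cdot d_p$ over $p\in\mathcal A$. Averaging over the decoys that agree with $\sigma$, we find one, say $p'$, whose contribution to $\Psi$ outside $H$ is at most
\[
4\rho B\sum_{\bx\notin H}w_{\bx}=\frac a2\sum_{\bx\notin H}w_{\bx}.
\]
Define
\[
\xi_{\bx}=\begin{cases}q_{\bx}\cdot(d_{p_{\bx}}-d_{\sigma(\bx)}),&\bx\in H,\\ q_{\bx}\cdot d_{p_{\bx}}-a/2,&\bx\notin H.\end{cases}
\]
These variables are independent and bounded by $2B$ in absolute value. Their means are at least $a/2$, because $p_0\in\mathcal A$ implies $q_{\bx}\cdot d_{\sigma(\bx)}\le0$. They are nonnegative on $H$. Consequently,
\[
\Psi(p^\star)-\Psi(p')\ge\sum_{\bx}\min(w_{\bx},1)\,\xi_{\bx}.
\]
For $0\le s\le s_0:=a/(16B^2)$,
\[
\E e^{-s\xi_{\bx}}\le1-sa/2+4s^2B^2\le e^{-sa/4}.
\]
Markov's inequality now gives
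\[
\PP\{\Psi(p^\star)<\Psi(p')\}\le e^{-ks_0a/4}=O(N^{-c_1})
\]
for a constant $c_1\in(0,1)$.

\paragraph*{Step 4: Conclusion.}
Choose $0<c<\min(c_1/2,1/5)$. A repeated covariate has probability at most $n^2/|\mathcal X|$, which is smaller than every power of $N^{-1}$ for large $N$. Hence the true and dummy runs coincide except with probability $O(N^{c-c_1})$.

At unsampled covariates, the total variation errors of the dummy output are conditionally independent, lie in $[0,1]$, and have means at least $2\varepsilon$. By Hoeffding's inequality, the dummy output has $\Err\ge\varepsilon$ except with probability $\exp\{-\Omega(|\mathcal X|)\}$.

For large $N$, the true run therefore has error at least $\varepsilon$ with probability at least $1-N^{-c}$, averaged over instances. The same bound must hold for some fixed instance.

Finally, we check the two examples in Theorem~\ref{th:light}. The logarithmic loss is immediate. For a Gaussian base, $v_p(u,z)\to(s-z)/(1-u)$ pointwise as $p\to e_s$. Fatou's lemma gives
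\[
\liminf_{p\to e_s}\ell_{\mathrm{FM}}(p,t)\ge\int_0^1\frac{(s-t)^2}{(1-u)^2}\,\mathrm du=\infty\qquad(s\ne t).
\]
This completes both proofs.\qed

\section{Proof of Remark~\ref{rem:cont}}\label{S:cont}

Replace event time $j$ by $j+hV$, where $0<h<1/8$ and $V$ is independent of everything else, with a smooth symmetric density whose support is $[-1,1]$. Replace censoring time $j$ by $j+1/2$. The value of $V$ carries no information about $(p,\gamma)$, so the posteriors in Part~\ref{S:amp} are unchanged.

A fit that puts positive weight on a time where all laws in $\mathcal A$ have infinite loss returns the first entry of either list. It thus suffices to show that every real time is either of this kind or satisfies \eqref{eq:margin}, with uniform constants. For the logarithmic loss, the loss differences equal $d_p(j)$ wherever the density in the $j$th interval is positive, and all losses are infinite elsewhere.

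For Gaussian flow matching, put $\mu_p(u,z)=\E_p(T\mid T_u=z)$. The loss at $t$ is
\[
\int_0^1(1-u)^{-2}\,\E\big[\{\mu_p(u,z)-t\}^2\big]\,\mathrm du,\qquad z=ut+(1-u)Z .
\]
If $t$ lies outside the support, then almost surely $\mu_p(u,z)$ tends to a nearest support point as $u\to1$. At the midpoint of a gap, symmetry of $V$ shows that the sign of $Z$ selects this point. The loss is therefore infinite for every $p\in\mathcal A$.

Now let $|t-j|\le h$ and $u\ge1/2$. Except on an event of probability $O(e^{-c'/(1-u)^2})$, we have $|z/u-j|\le1/4$. Then $z/u$ is within $3/8$ of every point of the $j$th interval and at least $5/8$ from the others. The other intervals thus have posterior mass $O(e^{-c'/(1-u)^2})$, and the same bound holds for $|\mu_p-\mu_{p_0}|$. The constant $c'>0$ and the implied constants do not depend on $h$, $t$ or $p\in\mathcal A$.

The integrand of the loss difference is therefore uniformly bounded on $(0,1)$. In particular, the losses at $t$ are all finite or all infinite. By dominated convergence, the integrated difference tends to $d_p(j)$ as $h\to0$, uniformly over $|t-j|\le h$. For small $h$, \eqref{eq:margin} holds with $a/2$ and $2B$ in place of $a$ and $B$.\qed

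\section{Proof of Theorem~\ref{th:em}}\label{S:em}

Choose $\alpha\in(1,2]$ and $\varrho\in(0,1)$ with $2\alpha^4(1-\delta)\le\varrho$, and let $\eta=(\alpha-1)/(\alpha+1)$. For every listed $p$, the ratio $r=p/p^\star$ lies in $[1/\alpha,\alpha]$. Define
\[
\|g\|^2=\E_{\bX}\sum_tp^\star(t\mid\bX)g(t,\bX)^2,\qquad \chi(p)=\|r-1\| .
\]

Let $\bar q_p$ be the conditional law, given $\bX$, of a time completed using $p$. Let $\bar r_j$ be the mean of $r(T)$ given $T>j$ and $\bX$, and let $\gamma$ be the conditional censoring law. Then
\[
\frac{\bar q_p(t)}{p^\star(t)}-1=\sum_{j<J}\gamma(j)\,\II(t>j)\,\frac{r(t)-\bar r_j}{\bar r_j}.
\]
At each covariate value, the weights $\gamma(j)$ in this sum total at most $1-\delta$. Also, $\bar r_j\ge1/\alpha$, and $\bar r_j$ is the best constant approximation to $r$ on $\{t>j\}$. Hence
\[
\|\bar q_p/p^\star-1\|\le(1-\delta)\alpha\chi(p),\qquad \bar q_p\le\alpha^2p^\star .
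\]

For listed $p$ and $p'$, put $r'=p'/p^\star$. Let $\Lambda_{p,p'}$ be the average of $\log r'$ under the completion of one observation by $p$. On $[1/\alpha,\alpha]$ we have $\log x\le x-1-(x-1)^2/(2\alpha^2)$ and $|\log x|\le\alpha|x-1|$. The Cauchy--Schwarz and Jensen inequalities give
\[
\E\Lambda_{p,p'}\le-\frac{\chi(p')^2}{2\alpha^2}+(1-\delta)\alpha^2\chi(p)\chi(p'),\qquad
\E\Lambda_{p,p'}^2\le\alpha^4\chi(p')^2,\qquad|\Lambda_{p,p'}|\le1 .
\]
Put $\tau^2=\log(N^2/\beta)/n$. By Bernstein's inequality, with probability at least $1-\beta$, the sample mean of $\Lambda_{p,p'}$ is at most $\E\Lambda_{p,p'}+\sqrt2\alpha^2\chi(p')\tau+2\tau^2$ for all listed pairs.

For $(p,p')=(p^{(k)},p^{(k+1)})$ this sample mean is nonnegative, because $p^\star$ is a candidate in the M-step. Solving the resulting quadratic inequality gives
\[
\chi(p^{(k+1)})\le\varrho\,\chi(p^{(k)})+(2\sqrt2\alpha^4+2\alpha)\tau .
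\]
The theorem follows by iteration, since $\chi(p^{(0)})\le1$ and $\Err(p)\le\chi(p)/2$.\qed

\section{Proof of Theorem~\ref{th:rfm}}\label{S:rfm}

Unless stated otherwise, sums run over $j=1,\ldots,J-1$, and the covariate is suppressed. Let $S_j=\PP(T>j\mid\bX)$ and $y_j=\E(R_j\mid\bX)$. Assumption~\ref{as:cens} gives
\[
\delta S_{j-1}\le y_j\le S_{j-1},\qquad \E(R_jB_j\mid\bX)=y_js_j .
\]
Fix one round and condition on the earlier batches. Put $\epsilon_j=s_j-\widehat s_j$ and $\mathcal E=\E\sum_jy_j\epsilon_j^2$. For a listed field $v$, define
\[
g_j^v=D_{j-1}^v-\widehat s_jD_j^v,\qquad
W_v=\sum_jR_j\{(D^v_{j-1})^2+(\widehat s_jD^v_j)^2\},
\]
and let $a(v)=\E\sum_jy_j\epsilon_jg_j^v$ and $b(v)=\E W_v$. Expanding the squares shows that $\widehat v$ maximizes the batch mean of
\[
\psi_v=\sum_jR_j(B_j-\widehat s_j)g_j^v-\lambda W_v,\qquad\text{where }\ \E\psi_v=a(v)-\lambda b(v).
\]

\paragraph*{Step 1: The True Field Is a Descent Direction.}
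In this step $v=v^\star$, and we omit the superscript. By \eqref{eq:key}, $g_j=m_j^\star\epsilon_j$, so $a(v^\star)\ge\mathcal E$. Next, $D_{J-1}=0$ and $D_{j-1}=\epsilon_j\widehat m_j+s_jD_j$. Therefore
\[
S_{j-1}D_{j-1}=\sum_{i=j}^{J-1}S_{i-1}\epsilon_i\widehat m_i .
\]
Since $1\le\widehat m_i\le J$ and $S$ is nonincreasing, the Cauchy--Schwarz inequality gives
\[
S_{j-1}D_{j-1}^2\le J^3\sum_{i=1}^{J-1}S_{i-1}\epsilon_i^2 .
\]
Also, $(\widehat s_jD_j)^2=(D_{j-1}-g_j)^2\le2D_{j-1}^2+2J^2\epsilon_j^2$. Thus $b(v^\star)\le(3J^4/\delta+2J^2)\mathcal E\le4J^4\mathcal E/\delta$. By the choice of $\lambda$,
\begin{equation}\label{eq:desc}
a(v^\star)-\tfrac32\lambda b(v^\star)\ge\mathcal E/2 .
\end{equation}

\paragraph*{Step 2: Concentration.}
For every listed $v$ we have $|D_j^v|\le3J$, so $W_v\le18J^3$. Since $\sum_jR_j(g_j^v)^2\le2W_v$,
\[
\psi_v^2\le4JW_v+2\lambda^2W_v^2\le5JW_v,\qquad|\psi_v|\le10J^2 .
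\]
Let $n_0=\lfloor n/K\rfloor$ and $L_0=\log(2NK/\beta)$. By Bernstein's inequality, with probability at least $1-\beta/K$, the batch mean of every $\psi_v$ differs from $\E\psi_v$ by at most
\[
\sqrt{\frac{10J\,b(v)L_0}{n_0}}+\frac{14J^2L_0}{n_0}\le\frac\lambda2b(v)+\zeta,\qquad\zeta:=\frac{6JL_0}{\lambda n_0}.
\]
On this event, optimality of $\widehat v$ and \eqref{eq:desc} give
\[
a(\widehat v)-\tfrac\lambda2b(\widehat v)\ge\mathcal E/2-2\zeta .
\]

\paragraph*{Step 3: Contraction.}
Clipping to $[0,1]$ cannot increase the distance to $s_j$. The value of $\mathcal E$ after the update is therefore at most
\[
\mathcal E-\lambda a(\widehat v)+\tfrac{\lambda^2}2b(\widehat v)\le(1-\lambda/2)\mathcal E+2\lambda\zeta .
\]
Initially $\mathcal E\le J$. Take a union bound over the $K$ rounds and use $n_0\ge n/(2K)$. With probability at least $1-\beta$, the final estimate satisfies
\[
\mathcal E\le\frac Jn+4\zeta\le C_3\,\frac{J^9L_0\log n}{\delta^2n}
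\]
for an absolute constant $C_3$.

Finally, generate times from $p^\star$ and $\widehat p$ step by step with common uniform variables. They first disagree at step $j$ with probability at most $S_{j-1}|\epsilon_j|$. Hence
\[
\Err(\widehat p)\le\E\sum_jS_{j-1}|\epsilon_j|\le\sqrt{J\mathcal E/\delta},
\]
which proves the theorem.\qed

\end{document}
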